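\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf 1}
\let\hat\widehat

\title{A Short Proof of the Size and Power Guarantees for the Conformal Weighted Rank Sum Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the weighted rank sum test of Hu and Lei for comparing two conditional distributions. Their main theorem says that the test statistic is asymptotically standard normal under the null hypothesis and diverges under fixed alternatives. We give a short, self-contained proof under the same assumptions, allowing ties, unbounded estimated weights, and fitted scores that do not converge. The statistic is expressed through the row averages of a centered array, and a mean square bound for a single row serves both its numerator and its denominator. The only limit theorem quoted is Lindeberg's. The argument also shows that the theorem's bias condition is necessary for the null limit and is not needed for power.
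\end{abstract}

\section{Introduction}

Let $P_1$ and $P_2$ be two laws for a covariate $X$ and a response $Y$, and suppose that each has been sampled, independently of the other. The marginal laws of $X$ may differ. The question is whether the law of $Y$ given $X$ is shared. In transfer learning this is the covariate shift assumption, and in causal prediction it expresses invariance across environments.

\citet{HL} answer the question by averaging weighted conformal $p$-values \citep{TBCR}, with weights and scores fitted on a separate subsample. Their Theorem~1 establishes the size and power of this test. Its proof replaces the fitted weights by the true ones, projects a two-sample U-statistic, and applies the delta method to the resulting ratio. The three components of the variance estimator are treated separately, using uniform convergence of an empirical distribution function. For power, the statistic is compared with a further one built from the true score.

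The proof given here rests on three observations. First, once the rank comparisons are centered at $1/2$, the random normalization is an exact common factor and the three variance components form one sample variance. Second, both parts of the statistic then depend on row averages that are iid given the second sample, so it is enough to approximate one row. Third, one application of the law of total variance accounts for the dependence between rows and for the error in the weights, under either hypothesis. Appendices~\ref{app:aux} and~\ref{app:main} contain the whole argument.

\paragraph{Related work on conformal and rank statistics.}
The original proof is the only one of this theorem that we know. Later papers treat related statistics. \citet{CL24} debias the weighted rank sum and apply the U-statistic central limit theorem with the score held fixed, while \citet{WLWZ} study a localized version. Unweighted rank sums of fitted scores are analyzed as U-statistics by \citet{CLR}, \citet{BCS} and \citet{CL26}. \citet{Gazin} and \citet{Pour} derive process limits for weighted conformal inference with a fixed score, using empirical process theory.

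Our ingredients have precedents. Row averages of a U-statistic are the structural components of \citet{Sen}, who used their closeness to the projection to estimate variances; see also \citet{DDC}. For rank statistics they are known as placements \citep{OW}. \citet{Thorburn} studies the Wilcoxon statistic by conditioning on one sample. Centering a self-normalized average is a standard device, used for conformal weights in \citet[Lemma~2.1]{Pour}. Under the null, our leading term is the usual projection of \citet{Hoeffding}. The change of measure that identifies the signal is due to \citet{HL}. Our contribution is to combine these ideas so that the separate approximation arguments merge into one.

\section{Background}

\subsection{Problem formulation}

We keep the setting of \citet{HL}. The two marginal laws of $X$ are mutually absolutely continuous, with densities $f_{1,X}$ and $f_{2,X}$. So are the two conditional laws of $Y$, with densities $f_1(y|x)$ and $f_2(y|x)$. Put
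\[
g(x)=\frac{f_{2,X}(x)}{f_{1,X}(x)},\qquad v(x,y)=\frac{f_1(y|x)}{f_2(y|x)}.
\]
The null hypothesis $H_0$ is that the conditional laws agree for almost every $x$, or equivalently that $v=1$ almost surely under $P_2$. Its negation is $H_1$. Under either hypothesis,
\begin{equation}\label{eq:change}
g\,dP_1=v\,dP_2,
\end{equation}
since both sides are the probability measure with density $f_{2,X}(x)f_1(y|x)$.

\subsection{The weighted rank sum test}

A fitting subsample produces estimates $\hat g$ and $\hat v$. Independently of it, we have ranking subsamples
\[
Z_i=(X_{1i},Y_{1i})\sim P_1\quad(1\le i\le n),\qquad (X_{2j},Y_{2j})\sim P_2\quad(1\le j\le m),
\]
and tie-breakers $\zeta_1,\dots,\zeta_m\sim U(0,1)$, all mutually independent. Our $n,m$ are the $n_{11},n_{21}$ of \citet{HL}. Write $G_i=g(X_{1i})$, $V_{ki}=v(X_{ki},Y_{ki})$ and
\[
D_{ij}=\ind(V_{1i}<V_{2j})+\zeta_j\ind(V_{1i}=V_{2j}).
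\]
A hat indicates that $\hat g,\hat v$ are used in place of $g,v$. Note that $\E G_1=1$. The test rejects for large values of
\begin{equation}\label{eq:T}
\hat T=\frac{\sqrt n}{\hat\sigma}\Big(\frac12-\frac1m\sum_{j=1}^m\hat U_j\Big),
\qquad
\hat U_j=\frac{\sum_i\hat G_i\hat D_{ij}}{\sum_i\hat G_i}.
\end{equation}

To define $\hat\sigma$, let $\bar x$, $s^2(x)$ and $s(x,y)$ denote the empirical mean, variance and covariance of vectors. We use the divisor $n$; the divisor $n-1$ would change no limit below. Set
\[
H_i=\frac{\hat G_i}{m}\sum_{j=1}^m\Big\{\ind(\hat V_{1i}<\hat V_{2j})+\frac12\ind(\hat V_{1i}=\hat V_{2j})\Big\}.
\]
Thus $H_i$ is $\hat G_i$ times one minus the empirical mid-distribution function of the $\hat V_{2j}$, evaluated at $\hat V_{1i}$. The variance estimator is
\begin{equation}\label{eq:sigma}
\hat\sigma^2=s^2(H)+\frac14s^2(\hat G)-s(H,\hat G)+\frac{n}{12m}.
\end{equation}
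If $\sum_i\hat G_i=0$, define $\hat T$ arbitrarily. This event will have vanishing probability.

Throughout, a subscript $*$ on $\E$, $\PP$, $\Var$ or the $L^2$ norm means conditioning on the fitted functions $(\hat g,\hat v)$.

\section{A representation by row averages}

\subsection{Centering the comparisons}

Let $W_j=(X_{2j},Y_{2j},\zeta_j)$, and define
\[
K_{ij}=K(Z_i,W_j)=\frac12-\hat D_{ij}\in\Big[-\frac12,\frac12\Big],
\qquad
R_i=\frac{\hat G_i}{m}\sum_{j=1}^mK_{ij}.
\]
Let $R_i^\circ$ be $R_i$ with every $\zeta_j$ replaced by $1/2$.

\begin{lemma}[Exact form of the statistic]\label{lem:exact}
We have $\hat\sigma^2=s^2(R^\circ)+n/(12m)$. Moreover, if $\sum_i\hat G_i\ne0$, then
\[
\hat T=\frac{\sqrt n\,\bar R}{S},\qquad\text{where}\quad S=\frac{\hat\sigma}{n}\sum_{i=1}^n\hat G_i .
\]
\end{lemma}

\subsection{Approximating a single row}

The rows are dependent because they share $W=(W_1,\dots,W_m)$. We compare their average with $\bar A+\bar B$, where
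\[
A_i=G_i\,\E_*(K_{i1}\mid Z_i),\qquad B_j=\int K(z,W_j)\,P_2(dz).
\]
Given the fitted functions, these $n+m$ variables are independent, with $|A_i|\le G_i/2$ and $|B_j|\le1/2$. Let $\varepsilon=\|\hat G_1-G_1\|_{2,*}$.

\begin{lemma}[Row bound]\label{lem:row}
Whatever the score $\hat v$, both $\|R_1-A_1\|_{2,*}$ and $\|R_1^\circ-A_1\|_{2,*}$ are at most
\[
\eta:=\frac{\varepsilon}{2}+\frac{\|G_1\|_2}{2\sqrt m}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:main}.

\section{Asymptotic Properties}

\subsection{Size and power for fixed populations}

Fix $P_1$ and $P_2$, and let $n\to\infty$ with $n/m$ bounded away from $0$ and $\infty$. The ratio need not converge, and the fitted functions may depend on $n$. Define
\begin{align*}
b&=\E_*\{(\hat G_1-G_1)\hat D_{11}\}-\E_*(\hat G_1-G_1)\,\E_*(G_1\hat D_{11}),\\
\Delta&=-b+\E_*\{G_1(\hat D_{11}-D_{11})\},\\
\delta&=\E|V-V'|,
\end{align*}
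where $V,V'$ are independent copies of $V_{21}$. The following are the two assumptions of \citet{HL}.

\begin{assumption}\label{ass:moment}
$\|G_1\|_2<\infty$.
\end{assumption}

\begin{assumption}\label{ass:fit}
\textup{(a)} $\varepsilon=o_P(1)$. \quad \textup{(b)} $b=o_P(n^{-1/2})$.
\end{assumption}

\begin{theorem}[\citealp{HL}, Theorem 1]\label{thm:main}
Let Assumptions~\ref{ass:moment} and~\ref{ass:fit}(a) hold.
\begin{enumerate}
\item[(i)] Under $H_0$ and Assumption~\ref{ass:fit}(b), $\hat T\rightsquigarrow N(0,1)$.
\item[(ii)] Under $H_1$, if $\PP(\Delta<\delta/4-c)\to1$ for some constant $c>0$, then $\hat T\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The original statement imposes Assumption~\ref{ass:fit}(b) in both parts and is otherwise the same.

Both parts follow from one expansion. Put
\begin{equation}\label{eq:defs}
\mu=\E_*R_1,\qquad L=\sqrt n\,(\bar A-\E_*A_1+\bar B),\qquad \tau^2=\Var_*A_1+\frac{n}{12m}.
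\end{equation}
We show that
\begin{equation}\label{eq:expansion}
\hat T=\{1+o_P(1)\}\,\frac{\sqrt n\,\mu+L+r}{\tau},
\end{equation}
where $r=O_P(1)$ in general and $r=o_P(1)$ under $H_0$. The variable $L/\tau$ is a standardized sum of conditionally independent terms, and is asymptotically standard normal under either hypothesis. It then remains to compute $\mu$, which equals $-b$ under $H_0$ and $\delta/4-\Delta+o_P(1)$ in general.

\subsection{Necessity of the bias condition}

The same expansion shows that Assumption~\ref{ass:fit}(b) cannot be weakened.

\begin{proposition}\label{pro:converse}
Under $H_0$ and Assumptions~\ref{ass:moment} and~\ref{ass:fit}(a), $\hat T\rightsquigarrow N(0,1)$ if and only if $b=o_P(n^{-1/2})$.
\end{proposition}

\section{Discussion}

The two proofs share Lindeberg's theorem and the evaluation of the signal $\delta/4$. Table~\ref{tab:compare} compares the remaining steps.

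\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab:compare}
\begin{tabular}{|p{0.22\textwidth}|p{0.38\textwidth}|p{0.28\textwidth}|}
\hline
Issue & \citet{HL} & Present proof\\ \hline
Random normalization & Joint normal limit and delta method & Exact identity (Lemma~\ref{lem:exact})\\ \hline
Dependence among comparisons & Projection, with a four-index covariance sum for the remainder & Lemma~\ref{lem:row} and display \eqref{eq:total}\\ \hline
Estimated weights & Ratio expansion around a statistic with true weights & The same display\\ \hline
Fluctuations under $H_1$ & A statistic with true score, another variance bound and another normal limit & The same display\\ \hline
Studentization & Uniform convergence of an empirical distribution function, and three moment estimators & Lemma~\ref{lem:row}, the triangle inequality, and one iid sample variance\\ \hline
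\end{tabular}
\end{table}

Sample splitting is essential to the argument, because it makes the rows conditionally iid. We do not address cross-fitted or leave-one-out versions of the test, nor the separate proposition of \citet{HL} on local alternatives.

\appendix

\section{Auxiliary lemmas}\label{app:aux}

This appendix concerns only the independent variables $A_i$ and $B_j$. The first lemma gives two moments of the randomized probability integral transform (see \citealp{Rusch}).

\begin{lemma}\label{lem:ties}
$\E_*B_1=0$ and $\Var_*B_1=1/12$.
\end{lemma}

\begin{proof}
Hold $\hat v$ fixed. Let $\xi_0=(\hat V_{21},\zeta_1)$ and let $\xi_1,\xi_2$ be independent copies. The three pairs are almost surely distinct. In the lexicographic order, $U:=1/2-B_1$ equals $\PP_*(\xi_1<\xi_0\mid\xi_0)$. Hence, for $k=1,2$, the moment $\E_*U^k$ is the probability that $\xi_0$ is the largest of $\xi_0,\dots,\xi_k$, which is $1/(k+1)$ by symmetry.
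\end{proof}

The second lemma uses Lindeberg's theorem \citep[Theorem~27.2]{Bill}: if, for each $n$, the finitely many variables $\xi_{nl}$ are independent and centered, with variances summing to one, and if $\sum_l\E\{\xi_{nl}^2\ind(|\xi_{nl}|>t)\}\to0$ for every $t>0$, then $\sum_l\xi_{nl}\rightsquigarrow N(0,1)$.

\begin{lemma}\label{lem:iid}
Under Assumption~\ref{ass:moment}, the quantity $\tau$ in \eqref{eq:defs} lies between two positive constants, and
\begin{enumerate}
\item[(a)] for each real $u$, $\E_*e^{\mathrm iuL/\tau}\to e^{-u^2/2}$ uniformly in $\hat v$; in particular, $L/\tau\rightsquigarrow N(0,1)$;
\item[(b)] $s(A)=(\Var_*A_1)^{1/2}+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The bounds on $\tau$ follow from $0\le\Var_*A_1\le\E G_1^2$ and the bounds on $n/m$.

(a) Fix any sequence of score functions. By Lemma~\ref{lem:ties}, $L/\tau$ has variance one and is the sum of the independent centered terms $(A_i-\E_*A_1)/(\tau\sqrt n)$ and $\sqrt nB_j/(\tau m)$. For a constant $M$, their absolute values are at most $M(1+G_i)/\sqrt n$ and $M/\sqrt n$, respectively. Once $M/\sqrt n\le t$, the Lindeberg sum is therefore at most
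\[
M^2\,\E\big[(1+G_1)^2\,\ind\{M(1+G_1)>t\sqrt n\}\big]\longrightarrow0 .
\]
So the characteristic functions converge along every sequence of scores, which is the asserted uniformity. Taking expectations gives the unconditional limit.

(b) For $k=1,2$, split $A_i^k$ according to whether $G_i\le t$. Bound the first part by its variance and the second by its absolute mean. Since $|A_i|\le G_i$, this gives
\[
\E_*\Big|\frac1n\sum_iA_i^k-\E_*A_1^k\Big|\le\frac{t^k}{\sqrt n}+2\,\E\{G_1^k\ind(G_1>t)\}.
\]
Let $n\to\infty$ and then $t\to\infty$. As $|\E_*A_1|\le1$, we get $s^2(A)-\Var_*A_1=o_P(1)$. The square root is uniformly continuous, so (b) follows.
\end{proof}

\section{Proofs of main results}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Since $R^\circ=\hat G/2-H$, the first three terms of \eqref{eq:sigma} add up to $s^2(R^\circ)$. Also, $1/2-\hat U_j=\sum_i\hat G_iK_{ij}/\sum_i\hat G_i$. Average this over $j$ and substitute into \eqref{eq:T}.
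\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:row}]
With $\bar K_1=m^{-1}\sum_jK_{1j}$, write
\[
R_1-A_1=(\hat G_1-G_1)\bar K_1+G_1\{\bar K_1-\E_*(K_{11}\mid Z_1)\}.
\]
The first term has norm at most $\varepsilon/2$. Given $Z_1$, the $K_{1j}$ are iid with variance at most $1/4$, so the second has norm at most $\|G_1\|_2/(2\sqrt m)$. Replacing each $\zeta_j$ by its mean $1/2$ leaves the $K_{1j}$ conditionally iid, with the same conditional mean and the same bound $|K_{1j}|\le1/2$. The argument thus applies to $R_1^\circ$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The assumptions give $\eta=o_P(1)$. Conditional calculations are made on the event $\{\varepsilon<\infty\}$, whose probability tends to one. An $o_P(1)$ or $O_P(1)$ bound on $\|\xi\|_{2,*}$ passes to $\xi$ itself, because $\PP(|\xi|>t)\le\E\min(1,\|\xi\|_{2,*}^2/t^2)$.

\medskip\noindent\emph{The denominator.}
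The empirical standard deviation $s(\cdot)$ is a seminorm, and $s^2(x)\le n^{-1}\sum_ix_i^2$. Lemma~\ref{lem:row} therefore yields
\[
\|s(R^\circ)-s(A)\|_{2,*}\le\|s(R^\circ-A)\|_{2,*}\le\eta .
\]
By Lemmas~\ref{lem:exact} and~\ref{lem:iid}(b), $|\hat\sigma-\tau|\le|s(R^\circ)-(\Var_*A_1)^{1/2}|=o_P(1)$. In addition, $\|n^{-1}\sum_i\hat G_i-1\|_{2,*}\le\varepsilon+\|G_1\|_2/\sqrt n$. Since $\tau$ is bounded below, $S/\tau\to1$ in probability.

\medskip\noindent\emph{The numerator.}
We have $\E_*(R_1\mid W)=\bar C$, where $C_j=\int\hat g\,K(\cdot,W_j)\,dP_1$. Let $\kappa=\int|v-1|\,dP_2$, which is at most $2$ and vanishes under $H_0$. By \eqref{eq:change},
\[
|C_j-B_j|=\Big|\int(\hat g-g)K(\cdot,W_j)\,dP_1+\int(v-1)K(\cdot,W_j)\,dP_2\Big|\le\frac{\varepsilon+\kappa}{2}.
\]
Given $W$ and the fitted functions, the differences $R_i-A_i$ are iid and $\bar B$ is constant. The conditional mean of $\bar R-\bar A-\bar B$ is $m^{-1}\sum_j(C_j-B_j)-\E_*A_1$, and the $C_j-B_j$ are iid given the fitted functions. The law of total variance and Lemma~\ref{lem:row} now give
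\begin{equation}\label{eq:total}
\begin{split}
n\Var_*(\bar R-\bar A-\bar B)
&=\E_*\Var_*(R_1-A_1\mid W)+\frac nm\Var_*(C_1-B_1)\\
&\le\eta^2+\frac{n}{4m}(\varepsilon+\kappa)^2 .
\end{split}
\end{equation}
Since $\E_*\bar B=0$, the left side is $\E_*r^2$ for $r=\sqrt n(\bar R-\mu)-L$. Thus $r=O_P(1)$, and $r=o_P(1)$ under $H_0$. Together with Lemma~\ref{lem:exact} and the limit of $S/\tau$, this proves \eqref{eq:expansion}.

\medskip\noindent\emph{Part (i).}
Under $H_0$, \eqref{eq:change} reads $g\,dP_1=dP_2$. Hence $\E_*(G_1K_{11})=\E_*B_1=0$, that is, $\E_*(G_1\hat D_{11})=1/2$. Consequently
\[
\mu=\E_*\{(\hat G_1-G_1)(1/2-\hat D_{11})\}=-b .
\]
Assumption~\ref{ass:fit}(b) makes $\sqrt n\,\mu=o_P(1)$, so (i) follows from \eqref{eq:expansion} and Lemma~\ref{lem:iid}(a).

\medskip\noindent\emph{Part (ii).}
Averaging $1/2-D_{11}$ over $\zeta_1$ gives $\sgn(V_{11}-V_{21})/2$, with $\sgn0=0$. Apply \eqref{eq:change}, and then symmetrize in the integrable variables $V,V'$:
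\[
\E\{G_1(1/2-D_{11})\}=\tfrac12\E\{V\sgn(V-V')\}=\tfrac14\E\{(V-V')\sgn(V-V')\}=\delta/4 .
\]
By the definition of $\Delta$, it follows that
\[
\mu=\delta/4-\Delta-b+\E_*\{(\hat G_1-G_1)K_{11}\}.
\]
The last term is at most $\varepsilon/2$ in absolute value. Also $|b|\le\varepsilon$, because $\hat D_{11}$ and $\E_*(G_1\hat D_{11})$ both lie in $[0,1]$. Hence $\mu\ge c/2$ with probability tending to one. Since $L+r=O_P(1)$ and $\tau$ is bounded above, \eqref{eq:expansion} gives $\hat T\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:converse}]
Sufficiency is Theorem~\ref{thm:main}(i). For necessity, note that \eqref{eq:expansion} and the identity $\mu=-b$ were obtained without Assumption~\ref{ass:fit}(b). Put $\beta=\sqrt n\,b/\tau$, which depends only on the fitted functions. If $\hat T\rightsquigarrow N(0,1)$, then $L/\tau-\beta\rightsquigarrow N(0,1)$. By Lemma~\ref{lem:iid}(a), for every real $u$,
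\[
e^{-u^2/2}+o(1)=\E\big(e^{-\mathrm iu\beta}\,\E_*e^{\mathrm iuL/\tau}\big)=e^{-u^2/2}\,\E e^{-\mathrm iu\beta}+o(1).
\]
So $\E e^{-\mathrm iu\beta}\to1$ for all $u$, which means that $\beta\to0$ in probability. As $\tau$ is bounded, $b=o_P(n^{-1/2})$.
\end{proof}

\end{document}
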